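# Critical dimension, sup-norm lower bounds, and bias of the MLE in the BTL model with teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (2025) argues that sup-norm estimation by maximum likelihood needs an effective sample size of order only $\log p$, and illustrates this with the Bradley–Terry–Luce (BTL) model on a random graph. We show that this fails when singles are replaced by doubles, and we find the correct thresholds. Let $p$ players with bounded skills meet in random teams of a fixed size $k\ge2$, with $d$ games per player on average and $\log^2p\le d\le p^{o(1)}$. Conditionally on a typical schedule, the maximum likelihood estimator (MLE) is sup-norm consistent, uniformly over the skills, if and only if
$$d\gg\exp\sqrt{\log(2k-1)\,\log p}\,.$$
Its standardized components are uniformly asymptotically standard normal if and only if $d\gg\exp\sqrt{2\log(2k-1)\log p}$. Below the first threshold, a skill vector depending on the schedule makes the MLE rank a median player first, with a diverging error, although the Fisher information is well conditioned. For skills fixed before the schedule is drawn, the usual rate holds throughout the range. Over arbitrary doubles schedules, the critical effective sample size for consistency is $\sqrt p$.

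*AMS Subject Classification:* Primary 62F12. Secondary 62J12, 62J15.

*Keywords:* critical dimension, Fisher expansion, lower bound, team comparisons.

## 1 Introduction

A *critical dimension* condition relates the number $p$ of parameters to the effective sample size $\mathbb N$, the smallest eigenvalue of the Fisher information $\mathbb F$. For general models such conditions are polynomial in $p$; see Portnoy (1988) and Lin et al. (2024).

Pairwise comparisons are an exception. On an Erdős–Rényi graph, the MLE has sup-norm error $\sqrt{\log p/\mathbb N}$ once $\mathbb N\gtrsim\log p$ (Chen et al., 2019; Chen, Gao and Zhang, 2022). A polylogarithmic $\mathbb N$ also suffices for inference (Gao et al., 2023). After work by Chen (2023) and Yang et al. (2024), Yang and Ma (2026) obtained the rate $\mathbb N^{-1/2}$, up to logarithmic and dynamic-range factors, on every fixed comparison graph.

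Spokoiny (2025) explains this exception by a general theory. Suppose the likelihood is smooth in sup-norm and $\mathbb F$ is close to its diagonal $D^2$. His Theorem 3.1 then states that, under $\mathbb N\gtrsim\log p$,
$$\tilde\upsilon-\upsilon^*\approx D^{-2}\nabla\zeta\quad\text{in sup-norm},\tag{1.1}$$
where $\tilde\upsilon$ is the MLE and $\nabla\zeta$ is the score. We test the scope of this theory by making one change to its main example. Each game is played by two teams of $k$ players, and the strength of a team is the sum of its members' skills, as in Huang et al. (2008).

### Contribution of this paper

**Sharp thresholds on a random schedule.** Let each player have $d$ games on average, so that $\mathbb N\asymp d$, and put
$$m=2k-1,\qquad \Lambda=m^{\log p/\log d}.$$
For fixed $k\ge2$, bounded skills, $\log^2p\le d\le p^{o(1)}$ and $\Lambda\le cd$, we show that the worst-case bias missing from (1.1) has exact order $\Lambda/d$. The critical sample sizes for consistency and for inference are
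$$d_1=\exp\sqrt{\log m\,\log p},\qquad d_2=\exp\sqrt{2\log m\,\log p}.$$
Both are sharp up to constant factors, and both exceed every power of $\log p$. The example satisfies the hypotheses of Theorem 3.1 of Spokoiny (2025) as stated and violates its conclusion.

**The order of quantifiers.** These thresholds concern the worst skill vector for the realized schedule, which is the setting of fixed-design theory. If the skills are fixed first, the rate $\sqrt{\log p/d}$ holds throughout our range of $d$. For singles both formulations give this rate. For teams they differ.

**Arbitrary schedules.** For doubles with bounded skills, $\mathbb N\gg\sqrt p$ guarantees sup-norm consistency on every schedule, and no weaker growth of $\mathbb N$ does. Thus the theorem of Yang and Ma (2026) does not extend to doubles.

**Amplification of the bias.** The score equation says that a player's error is roughly the average, over that player's games, of the opponents' errors minus the partners' errors. Each game contributes $m$ terms. If their signs agree, the error grows by a factor $m$ at each step, and a random schedule allows about $\log p/\log d$ steps. We choose the skills so that the second-order biases, each of size $1/d$, have the required signs.

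Several ingredients have precedents. Accumulation of small biases goes back to Neyman and Scott (1948), and the first-order bias of a logistic MLE is in Cordeiro and McCullagh (1991). Chen (2023) controls second-order terms through $\ell_1$-type norms of the inverse information. Signed, geometrically decaying vectors on a tree were used by Guruswami et al. (2022) to study sparse random matrices. We know of no earlier sup-norm threshold for the team model. Our lower bounds concern the MLE, not all estimators, and the constants are not optimized.

**Organization of the paper.** Section 2 treats random schedules and Section 3 arbitrary ones. Section 4 develops the tools and proves the upper bound for random schedules. Section 5 constructs the example. The remaining proofs are in Appendix A.

## 2 Sup-norm bounds for the MLE on a random schedule

This section states the main results.

### 2.1 Setup

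A game $e$ is an ordered tuple of $2k$ distinct players, the first $k$ playing against the last $k$. The vector $x_e\in\mathbb R^p$ equals $1$ on the first team, $-1$ on the second, and $0$ elsewhere. A *schedule* is a list of games, and $X$ is the matrix with rows $x_e$. The outcomes $Y_e\in\{0,1\}$ are independent, with
$$\mathbb P(Y_e=1)=\sigma(\eta_e),\qquad \eta_e=\langle x_e,\upsilon^*\rangle,\qquad \sigma(a)=1/(1+\mathrm e^{-a}).$$
The skill vector $\upsilon^*$ lies in $\Upsilon_R=\{\upsilon\perp\mathbf 1:\|\upsilon\|_\infty\le R\}$ for a fixed $R>0$. The MLE $\tilde\upsilon$ maximizes the log-likelihood $L(\upsilon)$ over $\mathbf 1^\perp$. Define
$$\mathbb F=\sum_e\sigma'(\eta_e)x_ex_e^\top,\qquad D^2=\operatorname{diag}(\mathbb F),\qquad \nabla\zeta=\sum_e\{Y_e-\sigma(\eta_e)\}x_e ,$$
and let $\mathbb N$ be the smallest eigenvalue of $\mathbb F$ on $\mathbf 1^\perp$. The norm $\|\cdot\|$ is Euclidean or spectral. Constants $c,C>0$ depend only on $k$ and $R$, and $p$ is large.

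In the *random schedule*, each tuple is played an independent Poisson number of times. The common mean is chosen so that a player has $d$ games on average. For this schedule we always assume
$$d\ge\log^2p,\qquad \log d=o(\log p).\tag{2.1}$$
A statement holds for a *typical schedule* if its probability over the schedule tends to one. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to the outcomes given the schedule.

For $v\ne v'$, let $A_{vv'}$ count the games containing both players, and put $A_{vv}=0$. By Lemma A.1, a typical schedule satisfies the following condition.

**$(\mathcal G)$** *Every player has $d+O(d^{3/4})$ games, $A_{vv'}\le2$ for all $v,v'$, and*
$$\Big\|A-\frac{md}{p}\mathbf 1\mathbf 1^\top\Big\|\le C\sqrt d,\qquad \Big\|X^\top X-dI+\frac dp\mathbf 1\mathbf 1^\top\Big\|\le Cd^{3/4}.$$

Under $(\mathcal G)$, all $D_v^2$ and all eigenvalues of $\mathbb F$ on $\mathbf 1^\perp$ are of order $d$.

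### 2.2 The expansion and a matching example

**Theorem 2.1.** *Let $k\ge2$, assume (2.1), and let $\Lambda\le cd$ for a small constant $c$. For a typical schedule and every $\upsilon^*\in\Upsilon_R$, with probability at least $1-C/p$ the MLE exists and*
$$\|\tilde\upsilon-\upsilon^*-D^{-2}\nabla\zeta\|_\infty\le C\,\frac{\Lambda+\log p}{d}\,.$$

The next result shows that the term $\Lambda/d$ is attained, however small the fixed range $R$ is.

**Theorem 2.2.** *Let $k\ge2$ and assume (2.1). For a typical schedule there are $\upsilon^*\in\Upsilon_R$ and $b^\circ\in\mathbb R^p$, both depending on the schedule, with the following properties.*

1. *All but $o(p)$ players have the same skill as player $1$.*
2. *The value $\beta=b^\circ_1$ satisfies $\beta\asymp\min\{\Lambda/d,\ d^{1/8}\}$, and $|b_v^\circ|\le\beta/m$ for $v\ne1$.*
3. *With probability at least $1-C/p$, the MLE exists and*
$$\|\tilde\upsilon-\upsilon^*-D^{-2}\nabla\zeta-b^\circ\|_\infty\le C\Big(\beta\,\frac{\log^2d}{d^{1/4}}+\frac{\log p}{d}\Big).$$

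### 2.3 Critical dimension

**Corollary 2.3.** *Let $k\ge2$ and assume (2.1). For a typical schedule the following hold.*

1. *If $d/d_1\to\infty$, then $\|\tilde\upsilon-\upsilon^*\|_\infty\to0$ in probability, uniformly over $\Upsilon_R$.*
2. *If $d=O(d_1)$, then for some $\upsilon^*\in\Upsilon_R$ this error is bounded away from zero with probability tending to one. If $d=o(d_1)$, the error diverges in probability, and a player of median skill is ranked first with probability tending to one.*
3. *If $d/d_2\to\infty$, then $D_v(\tilde\upsilon_v-\upsilon_v^*)$ converges in law to $\mathcal N(0,1)$, uniformly over $v$ and $\Upsilon_R$.*
4. *If $d=O(d_2)$, this convergence fails for $v=1$ and some $\upsilon^*\in\Upsilon_R$.*

*Proof.* For $j=1,2$,
$$\log\frac{\Lambda}{d^{1/j}}=\frac1j\Big(1+\frac{\log d_j}{\log d}\Big)\log\frac{d_j}{d}\,.$$
Thus $\Lambda/d^{1/j}$ tends to zero if $d/d_j\to\infty$, is bounded away from zero if $d=O(d_j)$, and diverges if $d=o(d_j)$. By Hoeffding's inequality, $\|D^{-2}\nabla\zeta\|_\infty\le C\sqrt{\log p/d}\to0$ with probability at least $1-1/p$. The two theorems now give claims 1 and 2.

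By the Berry–Esseen theorem, $\nabla_v\zeta/D_v$ is uniformly asymptotically standard normal. Moreover,
$$\Lambda\le d\quad\Longrightarrow\quad\log p\le\log^2d.\tag{2.2}$$
So in claim 3 the remainder in Theorem 2.1 is $o(d^{-1/2})$.

In claim 4, $\beta\sqrt d$ is bounded away from zero. Also $\log p/d=o(\beta)$. Indeed, this follows from (2.2) if $\Lambda\le d$, and from $\beta\ge c$ otherwise. Hence, with probability tending to one,
$$D_1(\tilde\upsilon_1-\upsilon_1^*)=\nabla_1\zeta/D_1+(1+o(1))D_1\beta ,$$
and the shift does not vanish. ∎

The dependence of $\upsilon^*$ on the schedule in claim 2 cannot be removed.

**Proposition 2.4.** *Assume (2.1) and fix $\upsilon^*\in\Upsilon_R$ before the schedule is drawn. With probability tending to one over the schedule and the outcomes, the MLE exists and $\|\tilde\upsilon-\upsilon^*\|_\infty\le C\sqrt{\log p/d}$.*

### 2.4 Consequences for the general sup-norm theory

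To put the example in the framework of Spokoiny (2025), subtract the penalty $d\langle\mathbf 1,\upsilon\rangle^2/(2p)$ from $L$. This leaves the MLE unchanged and adds $d/p$ to each entry of $\mathbb F$. All eigenvalues are then of order $d$.

Theorem 3.1 of that paper measures the off-diagonal part by
$$\rho^2=\max_v\sum_{v'\ne v}\frac{\mathbb F_{vv'}^2}{\mathbb F_{vv}\mathbb F_{v'v'}}\,.$$
Under $(\mathcal G)$ we have $\rho^2\le C/d$. Each player has at most $2d$ games, so the smoothness condition $(\mathcal T^*_\infty)$ of that paper holds globally with constants $O(d^{-1/2})$. The radius $\mathtt r_\infty$ is $O(\sqrt{\log p})$.

All hypotheses of that theorem therefore hold, and it would give a sup-norm error $O(\sqrt{\log p/d})$. By Corollary 2.3 the error can diverge. This happens, for instance, at $d=\log^3p$, the degree used in the experiments of that paper.

The discrepancy comes from its Lemma 4.7, which bounds the $\ell_1$-norm of a row by its $\ell_2$-norm. Its Proposition 4.8 requires the $\ell_1$-norms to be below one and is not contradicted. In our example the row of player $1$ has normalized off-diagonal $\ell_1$-norm $m+o(1)$.

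## 3 Arbitrary schedules

This section determines what $\mathbb N$ alone guarantees.

**Theorem 3.1.**

1. *Fix $k$. For any schedule and any $\upsilon^*\in\Upsilon_R$ with $\mathbb N\ge C\sqrt p$, with probability at least $1-C/p$ the MLE exists and*
$$\|\tilde\upsilon-\upsilon^*\|_\infty\le C\Big(\sqrt{\frac{\log p}{\mathbb N}}+\frac{\sqrt p}{\mathbb N}\Big).$$
2. *Let $k=2$, and let $n\ge\log^2p$ be an integer with $n=o(p)$. There are a schedule and $\upsilon^*\in\Upsilon_R$ with $\mathbb N\asymp n$ such that, with probability tending to one, the MLE exists and $\|\tilde\upsilon-\upsilon^*\|_\infty\ge c\sqrt p/\mathbb N$.*

Unlike the random schedule, the schedule in part 2 is highly unbalanced.

## 4 Fluctuations and bias in perturbed optimization

This section splits the error into a fluctuation, which obeys dimension-free bounds, and a bias, which solves a deterministic equation.

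### 4.1 An auxiliary estimator

Put $K=2kR+1$ and $w_0=\sigma'(K+1)$. Fix a smooth function $\mu$ with bounded second and third derivatives such that
$$\mu=\sigma\ \text{ on }[-K,K],\qquad \mu(-a)=1-\mu(a),\qquad w_0\le\mu'\le1/4 .$$
Let $\hat\upsilon=\hat\upsilon(Y)\perp\mathbf 1$ solve $X^\top\{Y-\mu(X\upsilon)\}=0$. This is the stationarity equation of a strongly concave function on $\mathbf 1^\perp$, so it has a unique solution. Since $|\eta_e|\le K-1$,
$$\|X(\hat\upsilon-\upsilon^*)\|_\infty\le1\quad\Longrightarrow\quad\text{the MLE exists and equals }\hat\upsilon.\tag{4.1}$$

Let $\Pi$ be the orthogonal projector onto the range of $X$, and put $h_e=\Pi_{ee}$. Then $h_e\le h:=k/(2\mathbb N)$ and $\sum_eh_e\le p$. The bound $\mu'\ge w_0$ gives
$$w_0\|X\hat\upsilon(Y)-X\hat\upsilon(Y')\|\le\|\Pi(Y-Y')\|.\tag{4.2}$$
Write
$$b=\mathbb E\hat\upsilon-\upsilon^*,\qquad z=\hat\upsilon-\mathbb E\hat\upsilon,\qquad Z_e=\langle x_e,z\rangle,\qquad V_e=\mathbb EZ_e^2 .$$

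**Proposition 4.1.** *For any schedule with $\mathbb N\ge C$, any $a\in\mathbb R^p$ and any $q\ge2$,*
$$\|\langle a,z\rangle\|_{L^q}\le C\|a\|\sqrt{q/\mathbb N},\qquad \|Z_e\|_{L^q}\le C\sqrt{qh_e}.$$

*Proof.* Fix $Y$, and let $\delta^i$ be the change in $X\hat\upsilon$ when $Y_i$ is flipped. By (4.2), $\|\delta^i\|^2\le Ch$. Let $\Gamma^2$ be the maximum of $\sum_i\langle\alpha,\delta^i\rangle^2$ over unit vectors $\alpha$ in the range of $X$. We claim that $\Gamma\le C$.

Put $W=\operatorname{diag}\mu'(X\hat\upsilon)$. Given $\alpha$, take $g$ in the range of $X$ with $\Pi Wg=\alpha$, so that $\|g\|\le1/w_0$. Subtract the estimating equations before and after the flip, and pair the result with $g$. Taylor's formula gives
$$|\langle\alpha,\delta^i\rangle|=|\langle g,W\delta^i\rangle|\le|g_i|+C\sum_jM_{ij}|g_j|,\qquad M_{ij}=(\delta^i_j)^2 .$$
The row sums of $M$ are at most $Ch$. The column sums are at most $h\Gamma^2$, because $\delta^i_j$ is the inner product of $\delta^i$ with the $j$-th column of $\Pi$. Schur's test yields $\|M\|\le Ch\Gamma$. Hence $\Gamma\le C+Ch\Gamma$, which proves the claim when $h$ is small.

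We now use Theorem 6.7 of Boucheron et al. (2013). Let $f$ be a function of independent variables, and let $f_i$ be its infimum over the $i$-th variable. If $\sum_i(f-f_i)^2\le s^2$ almost surely, then $\mathbb P(f-\mathbb Ef>u)\le\exp\{-u^2/(2s^2)\}$.

Applied to $\pm\langle\alpha,X\hat\upsilon\rangle$, this gives $\|\langle\alpha,Xz\rangle\|_{L^q}\le C\sqrt q\,\|\Pi\alpha\|$ for every $\alpha$. Both assertions follow, the first because $X^\top X\succeq4\mathbb N I$ on $\mathbf 1^\perp$. ∎

### 4.2 An equation for the bias

Define $\Phi_e(a)=\mathbb E\mu(a+Z_e)$. Then $w_0\le\Phi_e'\le1/4$. By Proposition 4.1, uniformly in $a$,
$$\Phi_e(a)=\mu(a)+\tfrac12\mu''(a)V_e+O(h_e^{3/2}),\qquad V_e\le Ch_e.\tag{4.3}$$
For weights $w_e\in[w_0,1/4]$, write $\mathbb F_w=\sum_ew_ex_ex_e^\top$.

**Lemma 4.2.** *Let $\mathbb N\ge C$. For every $b^\circ\in\mathbb R^p$ there are weights $w_e\in[w_0,1/4]$ such that*
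$$\mathbb F_w(b-b^\circ)=-X^\top\phi,\qquad \phi_e=\Phi_e(\eta_e+\langle x_e,b^\circ\rangle)-\mu(\eta_e).$$
*For $b^\circ=0$ one has $|\phi_e|\le Ch_e$. Moreover, $\|b\|\le C\sqrt p/\mathbb N$.*

*Proof.* Taking expectations in the estimating equation gives
$$\sum_e\{\Phi_e(\eta_e+\langle x_e,b\rangle)-\mu(\eta_e)\}x_e=0 .$$
Apply the mean value theorem to each $\Phi_e$. For $b^\circ=0$, (4.3) bounds $\phi_e$, and so $\|\phi\|^2\le Chp$. Pairing the equation with $b$ gives $w_0\|Xb\|\le\|\phi\|$, which bounds $\|b\|$. ∎

### 4.3 Sup-norm stability

The next lemma holds for all admissible weights, so it also absorbs the nonlinearity of the bias equation.

**Lemma 4.3.** *Assume $(\mathcal G)$. Let $w_e\in[w_0,1/4]$ and $|(\mathbb F_wy)_v|\le d f_v$ for all $v$. For every nonempty set $S$ of players there are probability vectors $\pi_0,\pi_1,\dots$ such that, for every integer $\tau\ge0$,*
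$$\frac1{|S|}\sum_{v\in S}|y_v|\le C\sum_{j<\tau}m^j\langle\pi_j,f\rangle+m^\tau\|\pi_\tau\|\,\|y\| .$$
*They satisfy $\|\pi_j\|\le|S|^{-1/2}(C_0/d)^{j/2}+Cp^{-1/2}$ for a constant $C_0\ge1$.*

*Proof.* Define a stochastic matrix $P$ with zero diagonal by
$$P_{vv'}=\frac{\sum_{e\ni v,v'}w_e}{m\sum_{e\ni v}w_e}\,.$$
Isolating the diagonal term of $\mathbb F_wy$ gives $|y|\le Cf+mP|y|$ entrywise. Iterate this $\tau$ times. The first bound follows with $\pi_0$ uniform on $S$ and $\pi_{j+1}=P^\top\pi_j$.

Entrywise $P\le CA/d$. Hence $(\mathcal G)$ gives
$$\|\pi_{j+1}\|\le C\|A\pi_j\|/d\le Cp^{-1/2}+(C_0/d)^{1/2}\|\pi_j\| ,$$
and the second bound follows by iteration. ∎

### 4.4 Component-wise expansion of the fluctuation

Put $\bar\eta_e=\eta_e+\langle x_e,b\rangle$ and $\bar D_v^2=\sum_{e\ni v}\mu'(\bar\eta_e)$. Under $(\mathcal G)$, $\bar D_v^2\asymp d$.

**Lemma 4.4.** *Assume (2.1) and $(\mathcal G)$. Then*
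$$V_e=\sum_{v\in e}D_v^2/\bar D_v^4+O(d^{-3/2}).\tag{4.4}$$
*With probability at least $1-C/p$,*
$$\|z\|_\infty\le C\sqrt{\frac{\log p}{d}},\qquad \|z-D^{-2}\nabla\zeta\|_\infty\le C\Big(\frac{\log p}{d}+\frac{\|b\|_\infty}{d^{1/4}}\Big).\tag{4.5}$$

*Proof.* Center the $v$-th estimating equation and expand around $\bar\eta_e$:
$$\nabla_v\zeta=\sum_{e\ni v}x_{ev}\{\mu'(\bar\eta_e)Z_e+O(Z_e^2+d^{-1})\}.$$
The linear part equals $\bar D_v^2z_v+\langle a,z\rangle$, where $a$ is deterministic and $|a_{v'}|\le A_{vv'}$. Thus $\|a\|\le C\sqrt d$. Proposition 4.1 yields
$$\bar D_v^2z_v=\nabla_v\zeta+r_v,\qquad \|r_v\|_{L^q}\le Cq .$$
The covariance matrix of $\nabla\zeta$ is $\mathbb F$, whose off-diagonal entries are bounded. Taking $q=2$ gives (4.4).

Take $q=2\log p$ and use Hoeffding's inequality for $\nabla\zeta$. With probability at least $1-C/p$, we have $\|r\|_\infty\le C\log p$ and $\|\nabla\zeta\|_\infty\le C\sqrt{d\log p}\le Cd^{3/4}$. Since $|\bar D_v^2-D_v^2|\le Cd\|b\|_\infty$, (4.5) follows. ∎

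*Proof of Theorem 2.1.* Lemma 4.2 with $b^\circ=0$ gives $|(\mathbb F_wb)_v|\le C$ and $\|b\|\le C\sqrt p/d$. Apply Lemma 4.3 to each singleton $S$, with $f\equiv C/d$ and $\tau=\lceil\log p/\log(d/C_0)\rceil$. Then $\|\pi_\tau\|\le Cp^{-1/2}$, and
$$\|b\|_\infty\le\frac Cd\sum_{j\le\tau}m^j .\tag{4.6}$$
By (2.2), $\tau\le\log p/\log d+C$. Hence $\|b\|_\infty\le C\Lambda/d$. For small $c$, (4.5) and (4.1) give $\tilde\upsilon=\upsilon^*+b+z$ and the stated bound. ∎

**Remark 4.1.** The proof also applies to singles. For $m=1$ the sum in (4.6) is at most $C\log p$. The remainder is then $O(\log p/d)$, uniformly over $\Upsilon_R$, under (2.1) alone.

## 5 Construction of the example

This section proves Theorem 2.2. We write down an approximate solution $b^\circ$ of the bias equation and show that $b$ is close to it.

### 5.1 A tree inside the schedule

Fix an integer constant $\kappa$ such that $2(2m)^j\le d^\kappa$ and $C_0^j\le d^\kappa$ for all $j\le2\log d$. Let $t$ be the largest integer with
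$$m^t\le\min\{m^{-\kappa-3}\Lambda,\ d^{9/8}\}.$$
Then $t\to\infty$, $t\le1.1\log d$, and
$$2(2md)^t\le n_*:=d^{t+\kappa}\le p/d^3 .\tag{5.1}$$
The vectors of Lemma 4.3 satisfy
$$\|\pi_j\|\le|S|^{-1/2}d^{(\kappa-j)/2}+Cp^{-1/2},\qquad j\le2\log d.\tag{5.2}$$

Give player $1$ level $0$, and process the tree players in order of level. To process $v$, reveal in random order the games that contain $v$ and no previously processed player. Suppose that $v$ has level $j<t$ and that none of the other $m$ players of a revealed game is yet in the tree. Then this game is a *tree game* with parent $v$, and those $m$ players join the tree as children at level $j+1$.

Players of level $t$ are *leaves*. Under $(\mathcal G)$, level $j$ has at most $(2md)^j$ players, so the tree has at most $n_*$.

**Lemma 5.1.** *With probability tending to one over the schedule and the order of revelation:*

1. *for every player $v$, in the tree or not, at most $C\log^2d$ non-tree games contain $v$ and a tree player other than $v$;*
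2. *no non-tree game contains a player of level at most $t/3$.*

The proof is in Appendix A. By construction, a game can have $v$ as its only tree player only if $v$ is a leaf.

### 5.2 The skills and the approximate bias

Define the odd function
$$\psi(a)=\sinh a+2m\tanh(a/2)=(m+1)a-\frac{m-2}{12}\,a^3+O(a^5).$$
As shown below, $\psi(a)/d$ is the bias of a player of skill $a$ who plays among players of skill zero. Since $m\ge3$, we can fix $a_0\in(0,R/4]$ with
$$\gamma:=2\psi(a_0)-\psi(2a_0)>0 .$$

Put $s_1=1$. For a child $v'$ in a tree game $e$ with parent $v$, put $s_{v'}=-x_{ev}x_{ev'}s_v$. Opponents inherit the parent's sign, and partners reverse it.

In each tree game whose children are leaves, give the children the labels $a_0,a_0,-2a_0,0,\dots,0$. For a leaf $v$, let $\upsilon^\circ_v$ be $s_v$ times its label. Set $\upsilon_v^\circ=0$ for all other players. Let $\upsilon^*\in\Upsilon_R$ be $\upsilon^\circ$ minus its mean, so that $\eta_e=\langle x_e,\upsilon^\circ\rangle$. Finally, define
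$$b_v^\circ=\begin{cases}s_v\,\gamma\,m^{t-1-j}/d,& v\text{ has level }j<t,\\[2pt] \psi(\upsilon_v^\circ)/d,& v\text{ is a leaf},\\[2pt] 0,&\text{otherwise.}\end{cases}$$
Properties 1 and 2 of Theorem 2.2 hold with $\beta=\gamma m^{t-1}/d$.

The labels of a game sum to zero, and their $\psi$-values sum to $\gamma$. The choice of signs therefore gives
$$\eta_e=0\quad\text{and}\quad\langle x_e,b^\circ\rangle=0\qquad\text{for every tree game }e.\tag{5.3}$$
By Lemma 5.1, the other games meet the tree only at levels above $t/3$. Hence
$$\|Xb^\circ\|_\infty\le Cm^{2t/3}/d\le Cd^{-1/4}.\tag{5.4}$$

### 5.3 Accuracy of the approximation

**Proposition 5.2.** *Under $(\mathcal G)$ and the conclusions of Lemma 5.1,*
$$\|b-b^\circ\|_\infty\le Cm^td^{-5/4}\log^2d .$$

*Proof.* **Step 1: a Euclidean bound.** Let $Y^0$ consist of independent fair coins. Since $\hat\upsilon(\mathbf 1-Y)=-\hat\upsilon(Y)$, we have $\mathbb E\hat\upsilon(Y^0)=0$. Couple $Y$ and $Y^0$ so that they agree on all games without a leaf. At most $2dn_*$ games remain, so (4.2) gives $\|\mathbb E\hat\upsilon(Y)\|\le C\sqrt{n_*}$.

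Also $\|\upsilon^*\|^2\le Cn_*$ and $\|b^\circ\|^2\le Cd^{-2}\sum_{j\le t}(2md)^jm^{2(t-j)}\le Cn_*$. Thus
$$\|b\|+\|b-b^\circ\|\le C\sqrt{n_*}.\tag{5.5}$$

**Step 2: few players have a large bias.** Let $B=\{v:|b_v|>d^{-1/4}\}$, and let $\ell$ be the largest integer with $m^\ell\le\sqrt d$. We claim that
$$|B|\le d^{\,t-\ell+2\kappa+2}.$$
Suppose not. By Lemma 4.2, Lemma 4.3 applies with $y=b$, $f\equiv C/d$, $S=B$ and $\tau=\ell$. By (5.1), (5.2) and (5.5), $\|\pi_\ell\|\,\|b\|\le C/d$. The mean of $|b_v|$ over $B$ is then at most $Cm^\ell/d\le Cd^{-1/2}$, a contradiction.

Call two players adjacent if they share a game. Let $B'$ consist of the players within distance two of $B$. Since $\ell\to\infty$,
$$|B'|\le d^{\,t-\ell+2\kappa+5}\le n_* .\tag{5.6}$$

**Step 3: the residual.** Apply Lemma 4.2 with the vector $b^\circ$. Fix a player $v$. The games containing $v$ are of three kinds.

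*(a) Tree games, and games with no tree player.* Here $\eta_e=\langle x_e,b^\circ\rangle=0$, by (5.3) or trivially. Since $\mu''(0)=0$, (4.3) gives $|\phi_e|\le Cd^{-3/2}$.

*(b) Non-tree games containing a tree player other than $v$.* There are at most $C\log^2d$ of them. By (4.3) and (5.4), each has $|\phi_e|\le Cd^{-1/4}$.

*(c) Games whose only tree player is $v$.* Then $v$ is a leaf. With $a=\upsilon_v^\circ$, we have $\eta_e=x_{ev}a$ and $\langle x_e,b^\circ\rangle=x_{ev}\psi(a)/d$. Since $\sigma''(a)=-\sigma'(a)\tanh(a/2)$, (4.3) gives
$$\phi_e=x_{ev}\,\sigma'(a)\Big\{\frac{\psi(a)}d-\frac12\tanh(a/2)\,V_e\Big\}+O(d^{-3/2}).\tag{5.7}$$
In particular $|\phi_e|\le C/d$.

Suppose in addition that $v\notin B'$. Then $\bar D_{v'}^2=D_{v'}^2+O(d^{3/4})$ for every $v'\in e$. By $(\mathcal G)$ and Lemma 5.1,
$$D_v^2=d\sigma'(a)+O(d^{3/4}),\qquad D_{v'}^2=d/4+O(d^{3/4})\quad\text{for }v'\in e,\ v'\ne v .$$
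As $1/\sigma'(a)=4\cosh^2(a/2)$, (4.4) becomes
$$V_e=\frac4d\{\cosh^2(a/2)+m\}+O(d^{-5/4}).$$
By the definition of $\psi$, the leading terms in (5.7) cancel. So $|\phi_e|\le Cd^{-5/4}$.

Summing over the three kinds of games gives $|(\mathbb F_w(b-b^\circ))_v|\le df_v$ with
$$f_v=Cd^{-5/4}\log^2d+Cd^{-1}\,\mathbb 1\{v\in B'\}.$$

**Step 4: stability.** Apply Lemma 4.3 with $y=b-b^\circ$, a singleton $S$, and $\tau=t+2\kappa+3$. By (5.1), (5.2) and (5.5), $\|\pi_\tau\|\,\|y\|\le Cd^{-3/2}$.

For $t-\ell+3\kappa+6\le j<\tau$, (5.2) and (5.6) give $\pi_j(B')\le\|\pi_j\|\sqrt{|B'|}\le Cd^{-1/2}$. For smaller $j$ use $\pi_j(B')\le1$. Therefore
$$\sum_{j<\tau}m^j\pi_j(B')\le Cm^{t-\ell}+Cm^td^{-1/2}\le Cm^td^{-1/2}.$$
It follows that $\|y\|_\infty\le Cm^t(d^{-5/4}\log^2d+d^{-3/2})$. ∎

*Proof of Theorem 2.2.* Only property 3 remains. Since $m^t\le d^{9/8}$, Proposition 5.2 gives $\|b-b^\circ\|_\infty\to0$. By (5.4), on the event (4.5) we have $\|X(\hat\upsilon-\upsilon^*)\|_\infty\to0$, even when $\beta$ is large. By (4.1), the MLE exists and equals $\upsilon^*+b+z$. Now combine Proposition 5.2 with (4.5) and $\|b\|_\infty\le2\beta$. ∎

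## A Technical proofs

### A.1 Properties of the random schedule

**Lemma A.1.** *Under (2.1), a typical schedule satisfies $(\mathcal G)$.*

*Proof.* The number of games of a player is Poisson with mean $d$. So all these numbers are $d+O(\sqrt{d\log p})=d+O(d^{3/4})$ with probability tending to one. Also $\mathbb P(\max A_{vv'}\ge3)\le p^2(Cd/p)^3\to0$.

For positions $1\le i<j\le2k$, let $A^{ij}_{vv'}$ count the games in which $\{v,v'\}$ occupies these two positions. For fixed $i,j$, the entries above the diagonal are independent Poisson variables with mean $\lambda=d/\{k(p-1)\}$. Truncating them at one gives an Erdős–Rényi graph.

We use Theorem 5.2 of Lei and Rinaldo (2015). If edges are independent with probabilities at most $d/p$ and $d\ge\log p$, then the adjacency matrix is within $C\sqrt d$ of its mean in spectral norm, with probability at least $1-1/p$.

The probability that some row of $A^{ij}$ has two entries larger than one is at most $p^3\lambda^4\to0$. Truncation therefore changes $A^{ij}$ by at most one in norm, and
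$$\Big\|A^{ij}-\frac d{kp}\mathbf 1\mathbf 1^\top\Big\|\le C\sqrt d .$$
The matrix $A$ is the sum of these $km$ matrices. The off-diagonal part of $X^\top X$ is their signed sum, with $k(k-1)$ plus signs and $k^2$ minus signs. Both spectral bounds follow. ∎

*Proof of Lemma 5.1.* Stop the exploration if a processed player has more than $2d$ games. This has probability $o(1)$. By the Poisson property, given the past, the other $m$ players of a newly revealed game form a uniform subset of the unprocessed players. By (5.1), there are at least $p/2$ of those.

Consider a game counted in part 1 for a player $v$. There are two cases.

- It is revealed while another player is processed. At most $2dn_*$ games are revealed, and each contains $v$ with conditional probability at most $2m/p$.
- It is revealed while $v$ is processed. Then it already contains another tree player: if $v$ is not a leaf, it would otherwise be a tree game, and if $v$ is a leaf, the tree is complete. Each of the at most $2d$ games of $v$ has this property with conditional probability at most $2mn_*/p$.

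Both counts are dominated by binomial variables with mean at most $\nu=4mdn_*/p\le1/\mathrm e$. Each is at least $J$ with probability at most $\nu^J$.

If $n_*\le\sqrt p$, then $\nu\le p^{-1/3}$, and we take $J=6$. Otherwise $\log p\le2(t+\kappa)\log d\le C\log^2d$, and we take $J=\lceil2\log p\rceil$. In both cases $\nu^J\le p^{-2}$. A union bound over $v$ proves part 1.

Every game containing a player of level at most $t/3$ is revealed while these levels are processed. During this phase the tree has at most $n'=2(2md)^{t/3+1}\le Cdp^{1/3}$ players. The expected number of non-tree games revealed in this phase is at most $Cd\,n'^2/p\to0$. This proves part 2. ∎

### A.2 Proof of Proposition 2.4

We use the leave-one-out method of Chen et al. (2019) and Chen, Gao and Zhang (2022). Put $\delta=\sqrt{\log p/d}$. With probability tending to one, $(\mathcal G)$ holds and $\|\nabla\zeta\|_\infty\le Cd\delta$.

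Let $\upsilon^*+u$ maximize $L_G(\upsilon)=L(\upsilon)-d\langle\mathbf 1,\upsilon\rangle^2/(2p)$ over the cube $[-R-1,R+1]^p$. On this cube $-\nabla^2L_G\succeq cdI$. Hence $\|u\|\le C\sqrt p\,\delta$ and $\|u\|_1\le Cp\delta$.

For a player $v$, delete the games containing $v$ and freeze $\upsilon_v$ at $\upsilon_v^*$. Let $u^v\in\mathbb R^{p-1}$ be the error of the least-norm maximizer of the resulting criterion on the cube. The gradient of this criterion differs from that of $L_G(\upsilon_v^*+u_v,\cdot)$ by at most $C\sqrt d$ in norm. Strong concavity gives $\|u_{-v}-u^v\|\le C/\sqrt d$.

The games containing $v$ are independent of $u^v$. Given $u^v$, the sum $\sum_{v'}A_{vv'}|u^v_{v'}|$ is compound Poisson, with bounded jumps and mean $md\|u^v\|_1/(p-1)$. By Bernstein's inequality, with probability at least $1-1/p$ each of these sums is at most twice its mean plus $C\log p$. Combining these bounds gives $\sum_{v'}A_{vv'}|u_{v'}|\le Cd\delta$ for every $v$.

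Optimality implies $u_v\,\partial_vL_G(\upsilon^*+u)\ge0$. By the mean value theorem,
$$cd|u_v|\le|\nabla_v\zeta|+\sum_{v'}A_{vv'}|u_{v'}|+\frac dp\|u\|_1\le Cd\delta .$$
The maximizer is therefore interior. Summing its stationarity equations shows that it is orthogonal to $\mathbf 1$, so it is the MLE. ∎

### A.3 Proof of Theorem 3.1

**Part 1.** Lemma 4.2 gives $\|b\|_\infty\le C\sqrt p/\mathbb N$. Proposition 4.1 with $q=2\log p$ gives $\|z\|_\infty\le C\sqrt{\log p/\mathbb N}$ with probability at least $1-1/p$. Conclude by (4.1).

**Part 2.** Let $M=4^H$ be the largest power of four with $4M\le p$. The schedule consists of the following match-ups.

1. Four reference players $r_1,\dots,r_4$ play their three possible splits.
2. Each of $M$ *base* players $v$ plays $\{v,r_1\}$ against $\{r_2,r_3\}$.
3. The base players are the leaves of a complete binary tree. For each inner node, with children represented by players $a$ and $a'$, add two players $v,v'$. They play $\{v,v'\}$ against $\{a,a'\}$, and $\{v,r_1\}$ against $\{v',r_2\}$. Player $v$ represents the node.
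4. Starting from the pair at the root, repeat the following $H$ times. Given the current pair $v,v'$, add a new pair $w,w'$. Both $\{w,r_1\}$ and $\{w',r_1\}$ play against $\{v,v'\}$.
5. Each remaining player $v$ plays $\{v,r_1\}$ against $\{r_2,r_3\}$.

The match-ups in item 2 are played $n$ times. All others, called *heavy*, are played $n'$ times, where $n'$ is taken sufficiently large in terms of $p$. Before centering, the base players have skill $R$ and all others have skill zero.

Suppose that $u_{r_1}=0$ and $\langle x_e,u\rangle=0$ for all heavy match-ups. Then $u$ is determined by its restriction $u_{\rm base}$ to the base players:

- it vanishes on the players of items 1 and 5;
- on a pair in item 3, it equals the average of the base values below the node;
- on the $i$-th pair in item 4, it equals $2^i$ times the average of all base values.

By the Cauchy–Schwarz inequality,
$$\|u\|^2\le\Big(1+2\sum_{j\ge1}2^{-j}+2\sum_{i\le H}4^{i-H}\Big)\|u_{\rm base}\|^2\le6\|u_{\rm base}\|^2 .$$
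For such $u$ we have $u^\top\mathbb Fu=n\sigma'(R)\|u_{\rm base}\|^2$. Hence, as $n'\to\infty$, $\mathbb N$ increases to a limit of at least $n\sigma'(R)/6$. The diagonal entry of a base player gives $\mathbb N\le n$. So $\mathbb N\asymp n$ for large $n'$.

There are exactly $p-1$ match-ups, and by the above their vectors span $\mathbf 1^\perp$. If all empirical winning frequencies lie in $(0,1)$, the MLE therefore exists and fits each of them exactly. Let $\hat q_1,\dots,\hat q_M$ be the base frequencies, and let $w$ belong to the last pair in item 4. For $u=\tilde\upsilon-\upsilon^*$,
$$u_w-u_{r_1}=\frac1{\sqrt M}\sum_{j=1}^M(\operatorname{logit}\hat q_j-R)+\varepsilon .$$
The term $\varepsilon$ comes from the heavy match-ups and is $o_{\mathbb P}(n^{-1/2})$ for large enough $n'$.

Put $q=\sigma(R)>1/2$. The logit function is strongly convex on a fixed neighborhood of $q$. Since $n\ge\log^2p$, all $\hat q_j$ lie in this neighborhood with probability tending to one. On that event,
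$$u_w-u_{r_1}\ge\frac1{\sqrt M}\sum_j\frac{\hat q_j-q}{q(1-q)}+\frac c{\sqrt M}\sum_j(\hat q_j-q)^2+\varepsilon .$$
The first term is $O_{\mathbb P}(n^{-1/2})$. By Chebyshev's inequality, the second is $(1+o_{\mathbb P}(1))\,cq(1-q)\sqrt M/n$. It dominates because $M>p/16$ and $n=o(p)$. Thus $\|u\|_\infty\ge c\sqrt p/\mathbb N$ with probability tending to one. ∎
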